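# Stable Ensembles Copy One Model on All but ⌊(m−1)/2⌋ Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kedziora showed that an ensemble of unconstrained models cannot predict stably unless it defers to a single model, and suggested low-capacity models as a way out. We determine how much this way out can offer when there are many labels. With no assumption on the models, we prove that for almost every ranking of $k$ labels, a stable ensemble of $m$ models can output that ranking only by copying one member on all but $\lfloor (m-1)/2\rfloor$ labels. Here $m$ is fixed and $k\to\infty$, and soft voting attains the bound. A bound of $4m$ labels holds for all $m\le\sqrt k/\ln^3k$. Consequently, stability raises the number of weak learners needed to express most rankings from logarithmic to polynomial in $k$. We also show that stability prevents such learners from being boosted to high accuracy.

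## I. Introduction

An ensemble is useful when it can say something that none of its members says. Kedziora [1] asked whether it can do so stably. Its choices should not depend on labels it would never choose, and it should reverse a comparison only when some member does. He proved that if every model can produce every ranking of three or more labels, then a stable, unanimous ensemble must follow one model. He took this dependence on capacity as an argument for weak learners.

Limiting capacity does open a gap. Take the labels $y=1,2,3,4$ and three models. Model 1 chooses a label $c$ and gives the scores $4I(y\ge c)-y$, where $I$ is the indicator function. Model 2 chooses a label $c'$ and gives the scores $4I(y\le c')+y$. Model 3 assigns the scores $0,1,2,3$ in any order. Adding the three scores turns out to be perfectly stable. Table I shows an input with $c=c'=3$.

**Table I**

| Label | Model 1 | Model 2 | Model 3 | Sum |
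|---|---|---|---|---|
| 1 | −1 | 5 | 1 | 5 |
| 2 | −2 | 6 | 3 | 7 |
| 3 | 1 | 7 | 0 | 8 |
| 4 | 0 | 4 | 2 | 6 |

No member produces the ensemble's ranking. That ranking is, however, just the ranking of model 3 with one label lifted to the top, and two models were spent on lifting it.

We show that this exchange rate is optimal. However the models are constrained, a stable ensemble can produce a typical ranking only by copying one model and spending two further models on each label it moves. The impossibility in [1] therefore needs no hypothesis on the members. Up to $\lfloor(m-1)/2\rfloor$ labels, it applies as soon as the ensemble itself is expressive.

After reviewing related work, we give the framework in Section II and the copying theorem in Section III. Section IV discusses its implications, and Section V treats approximate accuracy.

### A. Related Work

Arrow's theorem [2] was applied to ensembles by Pennock et al. [3] and by Kedziora [1], whose reversal axiom comes from Eliaz [4]. Closest to our result is Wilson's theorem [5], which replaces unanimity by a condition on the range of the aggregator. Mossel [6] and Mossel and Tamuz [7] completed that characterization. These results assume unconstrained voters. Quantitative impossibility theorems [6], [8] allow an axiom to fail occasionally under a prescribed distribution of votes.

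Work on restricted domains asks which sets of admissible rankings force dictatorship [9], [10]. Six suitably chosen rankings can suffice [11]. We instead bound what can be achieved on all domains at once, including nondictatorial domains and domains that differ between models.

We borrow several ideas. Free triples come from [10], and pivotal voters from Barberà [12]. Our counting arguments are in the spirit of sample compression [13]. Our construction uses the fact, studied by Barbie, Puppe and Tasnádi [14], that Borda scores behave well on the cyclic shifts of a ranking.

## II. Framework

Let $Y$ be a set of $k$ labels. A *ranking* is a strict linear order on $Y$, and $a<_Rb$ means that $R$ puts $a$ below $b$.

### A. Model Ensembles

There are $m\ge2$ models. Model $j$ outputs score vectors in a nonempty range $S_j(Y)\subseteq\mathbb R^k$. As in [1], an aggregator $C$ is defined on the product $\prod_jS_j(Y)$. Given scores $z$ and a nonempty menu $Y^*\subseteq Y$, it chooses a nonempty set $C(Y^*,z)\subseteq Y^*$.

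We break all ties by one fixed order of the labels. Model $j$ then has a set $D_j$ of possible rankings. A *profile* is an element of $D=\prod_jD_j$.

### B. Model Capacity Properties

**Definition II.1.** A triple of labels is **free** for model $j$ if $D_j$ realizes all six of its orders. A model is **weak** if it has no free triple.

Every triple is free for the unconstrained learners of [1]. Our theorems allow arbitrary sets $D_j$.

### C. Aggregator Properties

**Definition II.2.** An ensemble is **stable** if it has the following two properties from [1].

1. *Insertion/deletion consistency.* If $Y_1\subseteq Y_2$ and $Y_1$ meets $C(Y_2,z)$, then $C(Y_1,z)=Y_1\cap C(Y_2,z)$.
2. *Model choice reversal.* If $C(\{a,b\},z)=\{b\}$ and $a\in C(\{a,b\},z')$, then some model scores $b$ strictly above $a$ in $z$ and strictly below $a$ in $z'$.

We do not assume the other two axioms of [1], unanimity and nondegeneracy (the absence of a dictator). Stability already lets us replace scores by rankings.

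**Lemma II.3.** *After tie-breaking, the pairwise choices of a stable ensemble form a ranking $F(z)$ that depends only on the profile $z\in D$. Moreover:*

**(M)** *If $a<_{F(z)}b$ and $b<_{F(z')}a$, then some model $j$ has $a<_{z_j}b$ and $b<_{z'_j}a$.*

In particular, the restriction of $F(z)$ to a set $U$ depends only on the restrictions of the $z_j$ to $U$. We call this *independence*.

**Definition II.4.** The **novelty** at $z$ is the least number of labels whose deletion makes $F(z)$ coincide with one of $z_1,\dots,z_m$.

## III. An Ensemble Copying Theorem

We outline the argument here and give complete proofs in the appendix. The ensemble is stable throughout. The first observation is that whenever the ensemble overrules a model, that model loses some ability to move other labels.

**Definition III.1.** A **gate** of model $j$ at $z$ is a pair $(b,c)$ with $b<_{F(z)}c$ and $c<_{z_j}b$. Given a set $U$ containing $b$ and $c$, a label $a\notin U$ **fits** the gate if some $R\in D_j$ agrees with $z_j$ on $U$ and has $c<_Ra<_Rb$.

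**Lemma III.2.** *Let $\emptyset\ne V\subseteq U$ and $a\notin U$, and let $z',z''$ agree with $z$ on $U$. Suppose that every model $j$ with $z'_j\ne z''_j$ has a gate at $z$, inside $V$, that $a$ fits. If $F(z')$ puts $a$ below all of $V$, then $F(z'')$ does not put $a$ above all of $V$.*

So if every model is substantially overruled, the rankings of a few labels constrain all the others. A typical ranking cannot be compressed in this way, and some model must therefore be in control.

**Definition III.3.** Model $j$ **controls** $\{a,b\}$ at $z$ if changing $z_j$ alone can change the ensemble's order of $a$ and $b$.

By (M), the ensemble then follows model $j$ on this pair for every value of $z_j$. The other models can still decide which labels are handed to model $j$, but their options are limited.

**Lemma III.4.** *Let $Y_j\subseteq Y$ have at least three labels, with all its triples free for model $j$.*

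1. *At each $z$, the relation "$a=b$ or $j$ controls $\{a,b\}$" is an equivalence relation on $Y_j$. Its classes are intervals of $F(z)|_{Y_j}$. Call a class with at least two labels a **block**.*
2. *As $z$ varies, at most $k^{2(m-1)}$ sets occur as blocks.*
3. *For fixed $m$ and $t$ with $2t>m-1$, only $o(k^t)$ blocks omit exactly $t$ labels of $Y_j$, uniformly over ensembles.*

With so few candidates, a large block can be an interval of a typical ranking only if it omits very few labels. This leads to our main result.

**Theorem III.5 (Copying).** *Let $k$ be sufficiently large and let $2\le m\le\sqrt k/\ln^3k$. Every stable ensemble has a set $E$ of $O(m\ln^2k/\sqrt k)\cdot k!=o(k!)$ rankings with the following properties.*

1. *Whenever $F(z)\notin E$, some $z_j$ coincides with $F(z)$ after deleting fewer than $4m$ labels, all taken from the top and bottom of $F(z)$.*
2. *For fixed $m$, after adding $o(k!)$ rankings to $E$, at most $\lfloor(m-1)/2\rfloor$ labels need to be deleted.*

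*All bounds are uniform over the models and the aggregator.*

## IV. Implications and Discussion

### A. Soft voting attains the bound

The number in part 2 cannot be lowered, even if all four axioms of [1] are imposed.

**Theorem IV.1.** *For large $k$ and $3\le m\le k$, there are $m$ models for which soft voting is stable, unanimous and nondegenerate, and outputs all but $o(k!)$ rankings with novelty at least $\lfloor(m-1)/2\rfloor$.*

Part 1 is thus also optimal up to a constant factor. For $m=2$, part 2 says that every typical output is an exact copy.

### B. Weak learners are expensive to combine stably

A weak model has only $e^{O(k)}$ rankings [15]. Any aggregator therefore needs $\Omega(\log k)$ weak models to express half of all rankings. Stability raises this requirement exponentially.

**Corollary IV.2.** *Soft voting over $\lceil\log_2k\rceil$ weak models can output every ranking. For large $k$, a stable ensemble of weak models that outputs half of all rankings needs more than $\sqrt k/\ln^3k$ members. A stable ensemble of $2k-1$ weak models can output every ranking.*

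### C. Stability leaves room for narrow tasks

The theorem permits stable ensembles with a small range, such as majority rule on the $2^{k-1}$ single-peaked rankings. It also permits the other models to choose the first few labels, as in Table I. It concerns tasks that need varied rankings of a whole catalogue, such as recommending from arbitrary menus.

As in [1], the axioms are imposed on the product of the models' ranges. We make no claim when they are imposed only on the profiles realized by a particular feature space.

## V. Asymptotic Limits on the Accuracy of Stable Ensembles

One might hope to avoid the theorem by outputting exceptional rankings that are merely close to the truth. Let $e(\sigma,\pi)$ be the probability that $\sigma$ and $\pi$ order two independent uniform labels differently.

**Theorem V.1.** *For every stable ensemble, all but a $1/k$ fraction of the rankings $\pi$ satisfy*
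$$\min_je(z_j,\pi)\le40\sqrt{e(F(z),\pi)}+700\,m\sqrt{\frac{\ln k}{k}}\qquad\text{for every }z\in D.$$

Suppose that the true ranking $\pi$ is uniform and that $m=o(\sqrt{k/\ln k})$. Then a stable ensemble can be accurate on a typical input only if one member already is. This is a partial converse to the result in [1] that consistent members permit stability in the limit.

For comparison, let model $i$ have the score vectors $2^{-i}\beta(y)+\delta y$, where $Y=\{1,\dots,k\}$, $\beta\in\{0,1\}^Y$ and $\delta>0$ is tiny. If $y$ has position $p$ from the bottom of $\pi$, let model $i$ take $\beta(y)$ to be the $i$th binary digit of $(p-1)/k$. Soft voting over these *digit models* errs only within dyadic intervals of length $2^{-m}$. Its error is at most $2^{-m}$, and is zero once $2^m\ge k$.

Each digit model's ranking consists of two increasing runs, so it has no decreasing triple. A fraction $1/6-o(1)$ of the triples of a typical $\pi$ are decreasing, and each contains a pair that the model gets wrong. Every member therefore has error at least $1/18-o(1)$. By Theorem V.1, every stable aggregator of these models has error bounded below by an absolute constant throughout $m=o(\sqrt{k/\ln k})$.

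## VI. Conclusion

On typical rankings, restricting the capacity of $m$ models lets a stable ensemble depart from its members by exactly $\lfloor(m-1)/2\rfloor$ labels as $k\to\infty$. We have not determined how large $m$ must be, as a function of $k$, before copying can be avoided. Our bounds place this point between $\sqrt k/\ln^3k$ and $2k-1$. We have also made no attempt to optimize the absolute constants.

## Appendix

**Proof of Lemma II.3.** Insertion/deletion consistency makes pairwise choice a complete and transitive relation [1, Lemma III.2], so breaking its ties gives a ranking.

Take score profiles $z,z'$ at which no tie-broken model moves from $a<b$ to $b<a$. Then no model reverses its scores strictly in that direction. By model choice reversal, if $b$ alone is chosen from $\{a,b\}$ at $z$, the same holds at $z'$. Applying the axiom with both the profiles and the labels exchanged shows that if $b$ is among the choices at $z$, the same holds at $z'$. Hence the tie-broken comparison $a<b$ persists. This proves (M), and shows that equal tie-broken profiles have equal outputs. ∎

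**Proof of Lemma III.2.** For each $j$ with $z'_j\ne z''_j$, let $R_j$ witness that $a$ fits the gate $(b_j,c_j)$. Schedule two updates of model $j$: from $z'_j$ to $R_j$, tagged $b_j$, and from $R_j$ to $z''_j$, tagged $c_j$. Perform all updates in nondecreasing $F(z)$-order of their tags. Since $b_j<_{F(z)}c_j$, each model's updates occur in the right order. Every intermediate profile lies in $D$ and agrees with $z$ on $U$, so the ensemble's order of the tags never changes.

We claim that after each update the ensemble puts $a$ below that update's tag. Just before the update this holds by induction, or by hypothesis for the first update. By (M), it can fail afterwards only if the updated model moves $a$ from below the tag to above it. An update tagged $b_j$ ends with $a$ below $b_j$. An update tagged $c_j$ starts with $a$ above $c_j$. This proves the claim, so $F(z'')$ puts $a$ below a member of $V$. ∎

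**Proof of Lemma III.4.**

*Part 1.* Suppose that $j$ controls $\{a,b\}$ and $\{b,c\}$. Giving model $j$ the orders $a<b<c$ and $c<b<a$ shows that it controls $\{a,c\}$.

Next suppose that $j$ controls $\{a,c\}$ and that $F(z)$ has $a<b<c$. If $j$ controlled neither pair containing $b$, it could not change this order. Hence $b$ belongs to the class of $a$ and $c$.

*A preservation rule.* By independence, whether $j$ controls a pair depends only on how the other models order that pair. When a model $i\ne j$ is updated, its *agreement graph* joins the pairs whose order it leaves unchanged. Equivalent labels joined by an edge remain equivalent. So a set inside one class stays inside one class if the agreement graph on that set is connected.

*Part 2.* For a block $K$ at $z$, record its highest label $h_i$ and lowest label $l_i$ under $z_i$, for every $i\ne j$. There are at most $k^{2(m-1)}$ records. Suppose that a block $K'$ at $z'$ has the same record. Let $B\subseteq K\cap K'$ be the set of recorded labels, and take $a\in K\setminus B$.

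Update the models from $z$ to $z'$ one at a time. In the agreement graph of model $i$, the label $h_i$ is joined to all other labels of $B$. We have $l_i<_{z_i}a<_{z_i}h_i$, and $z'_i$ keeps at least one of these comparisons because $l_i<_{z'_i}h_i$. The graph on $B\cup\{a\}$ is therefore connected, so $a\in K'$. By symmetry, $K=K'$.

*Part 3.* We use two standard results.

- Erdős [16]: for fixed $t,N$ and $\gamma>0$, and large $k$, every family of at least $\gamma k^t$ $t$-subsets of $Y$ contains all transversals of some disjoint $N$-sets $A_1,\dots,A_t$.
- The product Ramsey theorem [17]: given $q_1,\dots,q_t$, a number of colors and a target size, if $N$ is large then every coloring of $\prod_r\binom{A_r}{q_r}$ is constant on some $\prod_r\binom{A'_r}{q_r}$, with each $A'_r\subseteq A_r$ of the target size.

Suppose that $\gamma k^t$ blocks omit exactly $t$ labels, for some $\gamma>0$ and arbitrarily large $k$. Apply Erdős's theorem to the omitted sets. For each transversal $s=(s_1,\dots,s_t)$, choose a profile $z^s$ at which $Y_j\setminus\{s_1,\dots,s_t\}$ is a block.

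Number the labels within each part $A_r$. Color a tuple of subsets $B_r\subseteq A_r$ by recording the restriction of $z^s_i$ to $\bigcup_rB_r$, for all $i\ne j$ and $s\in\prod_rB_r$. In this record, name each label by its part and its rank within $B_r$. Apply the Ramsey theorem successively for every size vector in $\{1,2,3\}^t$. We obtain parts $A_r=\{1_r,\dots,5_r\}$ with the following property.

**(H)** The order of two labels $x,y$ under $z^s_i$ depends only on $i$, on the parts containing them, and on the relative numbering, including equalities, of $x,y,s_1,\dots,s_t$ within each part.

Let $W=\bigcup_r\{1_r,5_r\}$, and let $z$ be the profile for $s=(2_1,\dots,2_t)$. Fix $r$, and let $z'$ be the profile for the transversal with $2_r$ replaced by $4_r$. The set $B=W\cup\{3_r,4_r\}$ lies in one class at $z$. At $z'$, the label $4_r$ is equivalent to no other label of $B$.

Consider the agreement graph on $B$ of a model $i\ne j$ moving from $z_i$ to $z'_i$. By (H), $W$ is a clique. A label with no edge to $W$ must therefore move from below all of $W$ to above all of it, or the reverse.

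The label $4_r$ is not isolated. Indeed, suppose that it moves from below $W$ to above $W$; the other case is symmetric. In $z_i$ we have $4_r<5_r$, so (H) gives $3_r<4_r$. In $z'_i$ we have $1_r<4_r$, so (H) again gives $3_r<4_r$. Thus $4_r$ is joined to $3_r$.

Say that model $i$ *serves* $r$ if $3_r$ has no edge to $W$. A model that does not serve $r$ has a connected graph. If at most one model serves $r$, update all the others first, which keeps $B$ in one class. The remaining update keeps $4_r$ equivalent to a neighbor, a contradiction. So at least two models serve each $r$.

Finally, let $i$ serve $r$ and let $w\in W\setminus A_r$. By (H), $3_r$ compares with $w$ as $5_r$ does in $z_i$, and as $1_r$ does in $z'_i$. Hence $w$ lies between $1_r$ and $5_r$ in $z_i$. This cannot hold for two different parts, so each model serves at most one. Therefore $2t\le m-1$, contrary to hypothesis. ∎

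**Lemma A.1.** *If $(b,c)$ is a gate of model $j$ at $z$, then model $j$ has two gates in the interval $[b,c]$ of $F(z)$ with the following property. For any $U$ containing their labels, every label of the interval outside $U$ fits one of them.*

*Proof.* Let $h$ and $l$ be the highest and lowest labels of the interval under $z_j$. Then $(h,c)$ and $(b,l)$ are gates. In $z_j$, every other label of the interval lies between $c$ and $h$ or between $l$ and $b$. So $R=z_j$ is a witness. ∎

We use three kinds of sets below. Given $z$, $U$ and two gates of model $j$ inside $U$:

- $X_j$ consists of the labels outside $U$ that fit neither gate.
- $X^-$ consists of the labels outside $U$ that the ensemble puts below all of $U$ at no profile agreeing with $z$ on $U$.
- $X^+$ is defined likewise, with "above" in place of "below".

For a fixed ensemble, $X_j$ is determined by $j$, the ordered list $z_j|_U$ and four labels. The sets $X^\pm$ are determined by the $m$ lists $z_i|_U$.

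**Proof of Theorem III.5.** Put $L=\lceil16^3\ln k\rceil$ and $g=\lceil\sqrt k\rceil$. For each model, fix a maximal family of disjoint nonfree triples. Call the model *poor* if this family has at least $L$ members, and *rich* otherwise.

For a rich model $j$, let $Z_j$ be the union of its family and let $Y_j=Y\setminus Z_j$. Then $|Z_j|<3L$, and every triple of $Y_j$ is free. Let $Z$ be the union of the $Z_j$.

Divide the positions into 15 consecutive *bands* of nearly equal size, numbered from the bottom. For large $k$, each has at least $k/16+3L$ positions.

**Step 1: define the exceptional set.** Let $E$ consist of the rankings $\sigma$ that violate one of the five conditions below. We bound each failure probability for a uniform $\sigma$.

**(T1)** *For each poor model, some triple occupies bands 2, 4, 6 in an order that the model never produces. The same holds for bands 10, 12, 14.*

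Reveal the positions of $L$ disjoint nonfree triples in turn. Each succeeds with conditional probability at least $16^{-3}$. The total failure probability is at most $2m/k$.

**(T2)** *Among all sets $X_j$ and $X^\pm$ arising from any profile and any $U$ with $|U|\le9m$, those with no label in some band satisfy $|X_j|\le240m\ln k$ and $|X^\pm|\le240m^2\ln k$, respectively.*

There are at most $m(k+1)^{9m}k^4\le k^{14m}$ sets of the first kind and $2(k+1)^{9m^2}\le k^{10m^2}$ of the second. A fixed set of size $n$ avoids a given band with probability at most $e^{-n/16}$. The failure probability is $O(1/k)$.

**(T3)** *For rich $j$, no block $K$ with $|K|\ge4m$ and $|Y_j\setminus K|\ge4m$ is an interval of $\sigma|_{Y_j}$.*

Since $|Y_j|\ge k/2$, a given such block is an interval with probability at most
$$k\Big/\binom{|Y_j|}{4m}\le k\,(8m/k)^{4m}\le k^{1-2m}.$$
By Lemma III.4(2), the failure probability is at most $m/k$.

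**(T4)** *For rich $j$, each $y\in Z_j$ is more than $3g$ positions from both ends and from every other label of $Z_j$.*

The failure probability is $O(mL^2g/k)$.

For the last condition, fix a rich $j$ and a label $y\in Z_j$ more than $3g$ positions from both ends. Let $y_i$ be the label $i$ positions above $y$, where $i$ may be negative. Let $H$ be the set of ordered pairs $(a,b)$ of distinct labels other than $y$ such that no $R\in D_j$ has $a<_Rb<_Ry$.

**(T5)** *For all such $j$ and $y$, if $(y_1,y_{-1})\in H$, then $(y_{-2i},y_{-2i+1})\in H$ for some $1\le i\le g$. The same holds with all orders reversed.*

Condition on the position of $y$, and put $\theta=|H|/((k-1)(k-2))$. The premise has probability $\theta$. If $\theta>2\ln k/\sqrt k$, reveal the $g$ pairs in turn. The labels already revealed belong to at most $4gk$ ordered pairs, so each new pair lies in $H$ with conditional probability at least $\theta-5g/k\ge\ln k/\sqrt k$. The conclusion then fails with probability at most $1/k$.

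In either case, each instance of (T5) fails with probability at most $2\ln k/\sqrt k$. There are at most $6Lm$ instances. Adding the five bounds gives $|E|/k!=O(m\ln^2k/\sqrt k)$.

Now fix any $z$ with $\sigma=F(z)\notin E$.

**Step 2: the rich models can move a label by themselves.** Choose $u^-$ in band 7 and $u^+$ in band 9, both outside $Z$. By (T1), every poor model has a gate within bands 2–6 whose interval contains a whole band. It has another within bands 10–14. Replace each of these by the two gates of Lemma A.1.

Let $V^-$ consist of $u^-$ and the labels of the lower gates. Let $V^+$ consist of $u^+$ and the labels of the upper gates. Put $U=V^-\cup V^+$, so that $|U|\le8m+2\le9m$.

Each poor model gives two sets $X_j$, and each of these avoids a band. The set $X^-$ avoids band 1, and $X^+$ avoids band 15. By (T2), all these sets together with $U$ and $Z$ cover $O(m^2\ln k)<k$ labels. Choose a label $a$ outside them.

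There are profiles $z^-$ and $z^+$, agreeing with $z$ on $U$, at which the ensemble puts $a$ below and above all of $U$, respectively. Obtain $v^\pm$ from $z^\pm$ by resetting the poor models to their rankings in $z$. Apply Lemma III.2 from $z^-$ to $v^-$ with $V^-$, and from $v^+$ to $z^+$ with $V^+$. Since $u^-$ is highest in $V^-$ and $u^+$ is lowest in $V^+$, we get
$$a<u^-<u^+\ \text{ in }F(v^-),\qquad u^-<u^+<a\ \text{ in }F(v^+).$$
In particular $v^-\ne v^+$, so some model is rich.

**Step 3: one model controls nearly everything.** Freeze the poor models at $z$. The triple $\{a,u^-,u^+\}$ is free for every rich model. By independence, the ensemble defines an aggregator on the unrestricted domain of their orders of this triple.

Both outcomes occur on $\{a,u^-\}$ and on $\{a,u^+\}$, so (M) implies unanimity on these two pairs. If all rich models agree on $\{u^-,u^+\}$, independence lets us place $a$ between these labels in each of them. Transitivity then gives unanimity on the third pair.

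Arrow's theorem states that an independent, unanimous aggregator of unrestricted strict rankings of three labels follows one voter [2], [6]. Hence some rich model $j$ controls $\{u^-,u^+\}$ at $z$.

By Lemma III.4(1), the block $K$ containing this pair includes band 8 apart from $Z_j$. So $|K|\ge4m$, and (T3) shows that $S=Y_j\setminus K$ has fewer than $4m$ labels. Since $4m\le g$, condition (T4) shows that $S$ consists of an initial and a final segment of $\sigma$. On $K$, the rankings $\sigma$ and $z_j$ agree.

**Step 4: the agreement extends to $Z_j$.** Take $y\in Z_j$. By (T4), $y_i\in K$ for $1\le|i|\le2g$. Suppose that $\sigma$ and $z_j$ disagree on $\{y,x\}$ for some $x\in K$. By symmetry, assume $y<_\sigma x$ and $x<_{z_j}y$.

Agreement on $K$ gives $y_1<_{z_j}y$, so $j$ does not control $\{y,y_1\}$. The ensemble therefore keeps $y<y_1$ however $z_j$ is changed. It follows that $j$ controls $\{b,y\}$ for every $b\in K$ below $y$ in $\sigma$. Otherwise the order $b<y<y_1$ would be fixed, although $j$ controls $\{b,y_1\}$.

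If some $R\in D_j$ had $y_1<_Ry_{-1}<_Ry$, substituting it for $z_j$ would produce the cycle $y_1<y_{-1}<y<y_1$. Hence $(y_1,y_{-1})\in H$. On the other hand, $z_j$ agrees with $\sigma$ on controlled pairs, so it has $y_{-2i}<y_{-2i+1}<y$ for all $1\le i\le g$. This contradicts (T5).

Thus the two rankings agree on every pair with one label in $Z_j$ and one in $K$. By (T4), any two labels of $Z_j$ have a label of $K$ between them in $\sigma$, so the rankings agree on those pairs too. They therefore agree on $Y\setminus S$, which proves part 1.

**Step 5: the sharp bound.** Fix $m$. Take a rich $j$ and integers $t_1,t_2\ge0$ with $(m-1)/2<t_1+t_2<4m$. The bottom $t_1$ and top $t_2$ labels of a uniform ranking form a uniform set of size $t_1+t_2$. By Lemma III.4(3), this set is the complement in $Y_j$ of a block with probability $o(1)$. Add all such rankings to $E$, for the boundedly many choices of $j,t_1,t_2$. Outside the enlarged set, $|S|\le\lfloor(m-1)/2\rfloor$. ∎

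**Proof of Theorem IV.1.** Let $Y=\{1,\dots,k\}$ and $t=\lfloor(m-1)/2\rfloor$. For $1\le i\le t$, give models $2i-1$ and $2i$ the score vectors
$$i\,\big(I(y\ge c_i)-y/k\big)\qquad\text{and}\qquad i\,\big(I(y\le c'_i)+y/k\big),$$
where $c_i$ and $c'_i$ range independently over $Y$. Model $2t+1$ assigns the scores $0,1/k,\dots,(k-1)/k$ in any order. If $m$ is even, the last model has the single score vector $y/k^2$.

For $y<y'$, put $\xi_i=I(y<c_i\le y')$ and $\zeta_i=I(y\le c'_i<y')$. Model $2i-1$ prefers $y'$ exactly when $\xi_i=1$, and model $2i$ prefers $y'$ exactly when $\zeta_i=0$. The total score of $y'$ minus that of $y$ is
$$\sum_{i=1}^ti\,(\xi_i-\zeta_i)+\eta,$$
where $0<|\eta|<1$ and $\eta$ has the sign of the margin of model $2t+1$. The ensemble's comparison is thus a nondecreasing function of the models' comparisons, which gives model choice reversal. Maximizing a sum of scores is also insertion/deletion consistent and unanimous.

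Given $\sigma$, let $c_i=c'_i$ be its label in position $k-t+i$. The $i$th pair of models contributes a constant plus a bonus of $i$ to that label. Let model $2t+1$ put these $t$ labels at the bottom and order the others as $\sigma$ does. The ensemble then outputs $\sigma$. Matching model $2t+1$ requires deleting all the selected labels or all the others, hence at least $t$ labels.

Every other model's ranking consists of at most two monotone runs. A uniform $\sigma$ has a monotone subsequence of length $n=\lceil3\sqrt k\rceil$ with probability at most $2\binom kn/n!=o(1)$. If it has none, matching any of these models requires at least $k-6\sqrt k\ge t$ deletions. The novelty is then at least $t\ge1$, which also proves nondegeneracy. ∎

**Proof of Corollary IV.2.** The digit models of Section V prove the first claim.

For large $k$, every weak model is poor. Step 2 above then shows that a stable ensemble of at most $\sqrt k/\ln^3k$ weak models has all its outputs in $E$. This proves the second claim.

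For the third, use the preceding construction with $k-1$ pairs and the constant model $y/k^2$ in place of the unconstrained model. The same calculation gives stability, and the bonuses produce any ranking. Each paired model outputs only cyclic shifts of one ranking, so all $2k-1$ models are weak. ∎

**Proof of Theorem V.1.** We may assume that the second term of the bound is below 1, so $k$ is large and $4m\le k/2$. Consider an integer $\ell$ with $34m\sqrt{k\ln k}\le\ell\le k/20$. A *window* is a set of $3\ell$ consecutive positions. Call a gate *long* if, in $F(z)$, it avoids the top and bottom windows and has at least $3\ell$ labels between its endpoints. A model with no long gate disagrees with $F(z)$ on at most $9\ell k$ pairs.

Suppose that every model $j$ has a long gate $(b_j,c_j)$. Apply Lemma A.1 to each, and let $U$ be the resulting set of at most $4m$ labels. By Lemma III.2 with $V=U$, every label outside $U$ belongs to one of $X^-,X^+,X_1,\dots,X_m$.

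Assign each such label a window according to the first of these sets that contains it: the bottom window for $X^-$, the top window for $X^+$, and the window directly above $b_j$ for $X_j$. Then $F(z)$ puts no label in its assigned window. An assignment is determined by $m$ lists, $4m$ labels and $m$ positions. So at most $(k+1)^{4m^2}k^{5m}\le k^{8m^2}$ assignments arise.

Fix an assignment, and let $N$ count the labels that a uniform $\pi$ puts in the middle third of their windows. Then $\mathbb EN\ge\ell/2$, and a transposition changes $N$ by at most 2. For such a function of a uniform permutation, the bounded differences inequality [18] gives $\Pr(N\le\mathbb EN-x)\le e^{-x^2/(8k)}$. Hence
$$\Pr(N<\ell/4)\le e^{-\ell^2/(128k)}\le k^{-9m^2}.$$
Outside a fraction $k^{1-m^2}\le1/k$ of the rankings $\pi$, we have $N\ge\ell/4$ for all $\ell$ and all assignments.

Fix such a $\pi$ and any $z$, and let $Q$ be the number of pairs on which $F(z)$ and $\pi$ disagree. If every model has a long gate, then at least $\ell/4$ labels differ in position by more than $\ell$ between these two rankings. An adjacent transposition changes the total displacement by at most 2, so $Q\ge\ell^2/8$.

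Now let $\ell$ be the least integer exceeding both $\sqrt{8Q}$ and $34m\sqrt{k\ln k}$. If $\ell\le k/20$, then some model has no long gate, and it disagrees with $\pi$ on at most $9\ell k+Q\le10\ell k$ pairs. Thus $\min_je(z_j,\pi)\le20\ell/k$. This inequality is trivial if $\ell>k/20$. Since $e(F(z),\pi)=2Q/k^2$, we have
$$\ell\le2k\sqrt{e(F(z),\pi)}+35m\sqrt{k\ln k},$$
and the theorem follows. ∎
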